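\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\CN}{\mathbb{C}^N}
\newcommand{\CNN}{\mathbb{C}^{N\times N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\phase}{phase}

\begin{document}

\title{Tight Semidefinite Bispectrum Inversion under Strong Noise\\ with Application to Multireference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the Fourier phases of a signal of length $N$ from a noisy bispectrum. This is the central step of the invariant features approach to multireference alignment (MRA). Bendory, Boumal, Ma, Zhao and Singer proved that a semidefinite program (SDP) recovers the phases of a real signal when the bispectrum is exact and two phases are supplied. We give an SDP that applies to real and complex signals, needs no known phase, and stays tight under noise: its unique solution yields the global optimum of the non-convex least-squares problem over phases. Tightness holds under adversarial noise of small constant size per entry, and under independent noise as large as $cN^{1/4}$ times the entries themselves. The order $N^{1/4}$ is sharp for this program. In MRA with Fourier magnitudes of order one and noise variance $\sigma^2\geq\sqrt N$, the SDP is tight with $O(\sigma^6N^{-1/2}\log^4N)$ observations. At that sample size, the individual bispectrum entries are still dominated by noise.
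\end{abstract}

\section{Introduction}

In \emph{multireference alignment} (MRA), an unknown signal $x$ in $\mathbb{R}^N$ or $\CN$ is observed through
\begin{equation}\label{eq:MRA}
\xi_j=R_{r_j}x+\varepsilon_j,\qquad j=1,\dots,M.
\end{equation}
Here $R_{r_j}$ is a circular shift by an unknown amount, and the $\varepsilon_j$ are independent white Gaussian noise vectors of variance $\sigma^2$ per entry. The task is to estimate $x$ up to a shift. The model is a standard simplification of the reconstruction problem in cryo-electron microscopy.

One family of methods estimates the shifts, for instance by semidefinite programming~\cite{BCSZ,thresholds}. A second family, which concerns us here, averages shift-invariant features of the observations. It attains the optimal scaling $M\sim\sigma^6$ for fixed $N$ and large $\sigma$~\cite{BNR,Perry}. Its difficult step is to extract the Fourier phases of $x$ from the estimated bispectrum.

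Bendory et al.~\cite{BBMZS} compared several algorithms for this step. The most accurate in their experiments solve a non-convex least-squares problem over the phases by local search, with no guarantee of reaching the optimum. They also introduced a semidefinite relaxation and proved that it returns the true phases~\cite[Thm.~IV.3]{BBMZS}. That theorem assumes a real signal with non-vanishing Fourier transform, two known phases, and a bispectrum that can be fitted exactly.

Later work addresses noise in other ways. The spectral method of~\cite{CZZ} is exact on clean data and robust in experiments. The tensor methods of Perry et al.~\cite{Perry} and of Moitra and Wein~\cite{MW} provably tolerate errors that are inverse polynomial in $N$. For continuous shifts, Dou, Fan and Zhou~\cite{DFZ} obtain the minimax rate at high noise. Their estimator unwraps the bispectrum phases by minimizing an $\ell_\infty$ misfit, so every entry must be accurate. This takes $M\gtrsim\sigma^6\log N$ observations.

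Two other lines of work are closest in technique. If the Fourier magnitudes are equal, the third moment of $x$ is an orthogonally decomposable tensor. Ma, Shi and Steurer~\cite{MSS} decompose such tensors approximately by sum-of-squares. For dense Gaussian tensor noise, the bounds of~\cite{HSS} then gain a factor $N^{1/4}$, up to logarithms, over matrix unfolding. That exponent reappears here, but those results give approximate recovery and do not show that a relaxation is exact. Exactness under noise, called \emph{tightness}, is known for phase synchronization~\cite{BBS,ZB}, where the cost is quadratic in the phases.

In this paper we prove tightness for bispectrum inversion, where the cost is cubic. We construct a relaxation whose variables are all invariant under shifts. Under one deterministic condition on the noise, it has a unique solution, and that solution gives the global optimum of the non-convex problem of~\cite{BBMZS} (Theorem~\ref{thm:main}). For independent noise we determine the tightness threshold up to a constant factor (Theorem~\ref{thm:indep}), and we then treat the dependent noise that arises in MRA (Theorem~\ref{thm:mra}). Table~\ref{tab} summarizes the guarantees.

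\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Admissible noise per entry & Guarantee\\ \hline
SDP of~\cite{BBMZS} & none & exact, for real signals with two known phases\\ \hline
Tensor methods~\cite{Perry,MW} & inverse polynomial in $N$ & approximate recovery\\ \hline
Phase unwrapping~\cite{DFZ} & small constant & minimax rate, using a non-convex $\ell_\infty$ fit\\ \hline
This paper & small constant (adversarial), $cN^{1/4}$ (independent) & exact least-squares optimum, no known phase\\ \hline
\end{tabular}
\caption{Guarantees for bispectrum inversion when the bispectrum entries have size of order one.}\label{tab}
\end{table}

Section~\ref{sec:ls} recalls the least-squares problem, and Section~\ref{sec:sdp} introduces the relaxation. Section~\ref{sec:analysis} contains the main results. Section~\ref{sec:mra} applies them to MRA, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

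We assume $N\geq3$ and read all indices modulo $N$. The unitary discrete Fourier transform (DFT) of $x$ is $y$. It is assumed not to vanish, and $\tilde y=\phase(y)$. We write $\circ$ for the entry-wise product and $\one$ for the all-ones vector. For matrices, $\|U\|$ is the operator norm, $\|U\|_{\rm F}$ the Frobenius norm and $\|U\|_\infty$ the largest modulus of an entry. We also set $U\cdot V=\sum_{k,\ell}U[k,\ell]V[k,\ell]$ and $\inner UV=\Re(\ov U\cdot V)$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Least Squares over the Manifold of Phases}\label{sec:ls}

For $z\in\CN$, define the symmetric matrix
\[
\Phi(z)[k,\ell]=z[k]\,z[\ell]\,\ov{z[k+\ell]}.
\]
The bispectrum of $x$ is $B=\Phi(y)$. In~\cite{BBMZS} the same entry carries the index $[k,k+\ell]$. Phase vectors live on the torus
\[
\calM=\{z\in\CN:|z[k]|=1\text{ for all }k\}.
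\]
A \emph{shift} of $z$ is a vector with entries $z[k]e^{-2\pi ikr/N}$ for an integer $r$. Two points of $\calM$ have the same image under $\Phi$ exactly when their ratio is a character of $\mathbb Z_N$, that is, when they are shifts of each other.

Given an estimate $\hat B$ and weights $W$, the estimator favored in~\cite{BBMZS} minimizes $\|W\circ(\phase(\hat B)-\Phi(z))\|_{\rm F}$ over $\calM$. With $H=W\circ W\circ\phase(\hat B)$, this is the problem
\begin{equation}\label{eq:ls}
\max_{z\in\calM}\ f(z)=\inner{H}{\Phi(z)}.
\end{equation}
The choice $W=|\hat B|^{1/2}$ gives $H=\hat B$. After rescaling $H$, we model the data as
\begin{equation}\label{eq:model}
H=\Phi(\tilde y)\circ(w+E),\qquad 1\leq w[k,\ell]\leq\Lambda,
\end{equation}
where $w$ is real and $E\in\CNN$ is the noise. Exact data with arbitrary positive weights correspond to $E=0$.

It is useful to see why a new relaxation is needed. With unit weights, the SDP of~\cite{BBMZS} minimizes
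\[
\sum_{k,\ell}\big|H[k,\ell]\,\ov{z[\ell]}-Z[k,k+\ell]\big|^2
\]
subject to $Z\succeq zz^*$ and $\diag Z=\one$, with $z[0]$ and $z[1]$ fixed. Let $z$ agree with $\tilde y$ at $0,\pm1$ and vanish elsewhere, and let $Z=zz^*+\diag(\one-|z|^2)$. This point is feasible, and its cost is at most $(\sqrt{3N}+\sqrt{N+6})^2\leq12N$ whatever the data. A feasible point with $Z=zz^*$ has cost $\|H-\Phi(z)\|_{\rm F}^2$. Hence that relaxation cannot be tight once the root-mean-square residual of the best fit exceeds $\sqrt{12/N}$.

\section{A Shift-Invariant Semidefinite Relaxation}\label{sec:sdp}

Problem~\eqref{eq:ls} has at least $N$ maximizers, and a convex relaxation in the variable $z$ also admits their average. This is the reason for fixing a reference phase in~\cite{BBMZS}. We instead drop $z$ and optimize over its invariants.

Let $b=\Phi(z)$ with $z\in\calM$. Let $b_k$ be the $k$th row of $b$, written as a column vector, and let $X_k=b_kb_k^*$. We call $(b,X_0,\dots,X_{N-1})$ the \emph{lift} of $z$. The entry
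\[
X_k[\ell,\ell+h]=z[\ell]\,\ov{z[\ell+k]}\,\ov{z[\ell+h]}\,z[\ell+k+h]
\]
is symmetric in $k$ and $h$. Keeping this symmetry and relaxing $X_k=b_kb_k^*$ gives
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max_{b,X_0,\dots,X_{N-1}}\ &\inner Hb\\
\text{subject to }\ &b=b^\top,\\
&X_k\succeq b_kb_k^*,\quad\diag X_k=\one&&\text{for all }k,\\
&X_k[\ell,\ell+h]=X_h[\ell,\ell+k]&&\text{for all }k,h,\ell,
\end{aligned}
\end{equation}
where the $X_k$ are Hermitian. By Schur complements, this is an SDP with $N$ blocks of size $N+1$. It retains a subset of the shift-invariant constraints of the degree-four moment relaxation~\cite{Lasserre}.

We call~\eqref{eq:sdp} \emph{tight} if it has a unique solution and that solution is a lift. Tightness implies that Algorithm~\ref{alg} returns a global maximizer of~\eqref{eq:ls}. Its last two steps are frequency marching~\cite{SG,BBMZS}, applied to a matrix that is then an exact bispectrum.

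\begin{algorithm}[h]
\textbf{Input:} the weighted bispectrum estimate $H$\\
\textbf{Output:} an estimate $\hat z$ of $\tilde y$, up to a shift
\begin{enumerate}
\item Solve~\eqref{eq:sdp} to obtain $b$.
\item Set $\hat z[0]=b[0,0]$, and let $\hat z[1]$ be any $N$th root of $\prod_\ell b[1,\ell]$.
\item For $\ell=1,\dots,N-2$, set $\hat z[\ell+1]=\hat z[1]\,\hat z[\ell]\,\ov{b[1,\ell]}$.
\end{enumerate}
\caption{Shift-invariant semidefinite relaxation}\label{alg}
\end{algorithm}

For every $u\in\calM$, multiplying $(b,X)$ entry-wise by the lift of $u$ maps the feasible set onto itself. We call this \emph{recentering}. It lets us move any point of $\calM$ to $\one$.

\section{Analysis of the Relaxation}\label{sec:analysis}

\subsection{Measuring the noise}

Frequency $j$ enters the bispectrum along three \emph{lines} of $N$ entries each: the row $k=j$, the column $\ell=j$ and the antidiagonal $k+\ell=j$. Let $\mu_L(E)$ be the mean of $E$ over the line $L$. With $L$ ranging over all $3N$ lines, set
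\[
s(E)=\max_L|\mu_L(E)|,\qquad
m(E)^2=\frac1N\sum_L|\mu_L(E)|^2,\qquad
q(E)^2=\max_L\frac1N\sum_{(k,\ell)\in L}|E[k,\ell]|^2 .
\]
Note that $m\leq\sqrt3\,s$ and $s\leq q$. To capture cancellation in the noise, define matrices $A_h(E)$ and a number $\kappa(E)\geq0$ by
\[
A_h(E)[\ell,k+\ell]=E[k,\ell]\,\ov{E[k,\ell+h]},\qquad
N\kappa(E)^2=\|E\|_\infty^2+\max_{h\neq0}\|A_h(E)\|.
\]
Our measure of the noise is
\begin{equation}
\eta(E)=s(E)+\kappa(E)+\sqrt{q(E)\,m(E)}.
\end{equation}
Its basic properties are proved in Appendix~\ref{app:basic}.

\begin{lem}\label{lem:basic}
The following hold for every $E\in\CNN$.
\begin{enumerate}
\item[(i)] $\eta(E)\leq4q(E)$.
\item[(ii)] $\kappa(E\circ\Phi(u))=\kappa(E)$ for all $u\in\calM$.
\item[(iii)] The trilinear form $T(a,u,v)=\sum_{k,\ell}E[k,\ell]\,a[k]\,u[\ell]\,v[k+\ell]$ satisfies
$|T(a,u,v)|\leq\sqrt N\,\kappa(E)\,\|a\|_2\|u\|_2\|v\|_2$.
\end{enumerate}
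\end{lem}

\subsection{Tightness under deterministic noise}

For $\theta\in\mathbb R^N$, let $\partial\theta[k,\ell]=\theta[k]+\theta[\ell]-\theta[k+\ell]$. The tangent vectors to $\Phi(\calM)$ at $\Phi(\one)$ are the matrices $i\,\partial\theta$. The next lemma is the core of the paper. It says that every feasible point of the relaxation, however far from $\Phi(\one)$, leaves this tangent space only to second order when tested against noise. Its proof is in Appendix~\ref{app:key}.

\begin{lem}\label{lem:key}
Let $(b,X)$ be feasible for~\eqref{eq:sdp}, and put
\[
\beta=b-\one\one^\top,\qquad D=-2\sum_{k,\ell}\Re\,\beta[k,\ell],\qquad
\theta=\frac1N\Im(\beta\one),\qquad\rho=\beta-i\,\partial\theta .
\]
Then $\|\beta\|_{\rm F}^2\leq D$, and for every $\Delta\in\CNN$,
\[
|\Delta\cdot\rho|\leq\min\left\{7\eta(\Delta),\ \tfrac72q(\Delta)\right\}D .
\]
\end{lem}

The proof first averages the last constraint of~\eqref{eq:sdp} over $h$, as in the self-correction of linear functions~\cite{BLR}. This gives the bound in terms of $q$. It then uses the Cauchy--Schwarz and regrouping device from random satisfiability and tensor PCA~\cite{FGK,HSS}. In its usual form, that device leaves an additive error, which cannot prove tightness. Here we apply it to matrices centered at the candidate solution and feed the resulting linear terms back into the first bound. The outcome is proportional to $D$.

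The main theorem follows by a plan borrowed from phase synchronization~\cite{BBS}. We locate a maximizer of~\eqref{eq:ls} near $\tilde y$, first in $\ell_2$ and then in $\ell_\infty$, and we recenter there. First-order optimality removes the tangent term, and Lemma~\ref{lem:key} controls the rest. See Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $x$ be real or complex, and let $H$ satisfy~\eqref{eq:model} with
\begin{equation}\label{eq:cond}
\eta(E)\leq10^{-4}\Lambda^{-2}.
\end{equation}
Then~\eqref{eq:sdp} is tight. Its solution is the lift of a vector $\hat z\in\calM$ with
\begin{equation}\label{eq:err}
\|\hat z-\tilde y\|_2\leq7\sqrt N\,m(E),\qquad\|\hat z-\tilde y\|_\infty\leq160\,\Lambda\,\eta(E),
\end{equation}
and the global maximizers of~\eqref{eq:ls} are exactly the shifts of $\hat z$. Every feasible point satisfies
\begin{equation}\label{eq:growth}
f(\hat z)-\inner Hb\geq\tfrac14\|b-\Phi(\hat z)\|_{\rm F}^2 .
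\end{equation}
If $x$ is real and $H[-k,-\ell]=\ov{H[k,\ell]}$ for all $k,\ell$, then $\hat z[-k]=\ov{\hat z[k]}$ for all $k$.
\end{thm}

For $E=0$, we obtain exact recovery with any positive weights. This is the conclusion of~\cite[Thm.~IV.3]{BBMZS}, now without known phases and for complex signals as well.

By Lemma~\ref{lem:basic}(i), condition~\eqref{eq:cond} holds for arbitrary noise with $q(E)\leq c\Lambda^{-2}$. With unit weights, for example, an adversary may perturb all bispectrum phases by a small constant angle and replace a small constant fraction of those on each line. Inequality~\eqref{eq:growth} shows that a feasible point within $\epsilon$ of the optimal value has $b$ within $2\sqrt\epsilon$ of $\Phi(\hat z)$.

\subsection{The threshold for independent noise}

For random noise, $\eta(E)$ is far smaller than $q(E)$. The following theorem is proved in Appendix~\ref{app:indep}.

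\begin{thm}\label{thm:indep}
Let $E$ be symmetric, with independent centered entries on and above the diagonal.
\begin{enumerate}
\item[(a)] Suppose that $(\Ex|E[k,\ell]|^r)^{1/r}\leq\tau\sqrt r$ for all $r\geq2$, and that $\tau\leq c\Lambda^{-2}N^{1/4}$. Then with probability at least $1-N^{-2}$, condition~\eqref{eq:cond} holds, the relaxation is tight, and $\|\hat z-\tilde y\|_2\leq C\tau$.
\item[(b)] Suppose that $w=\one\one^\top$ and that the entries of $E$ are circular complex Gaussian with variance $\tau^2$, where $\tau\geq CN^{1/4}$. Then with probability tending to one as $N\to\infty$, the value of~\eqref{eq:sdp} exceeds that of~\eqref{eq:ls}.
\end{enumerate}
\end{thm}

Since $\|\tilde y\|_2=\sqrt N$, the relative error in part (a) is $O(N^{-1/4})$ even at the largest admissible noise.

Part (a) also covers outliers. Suppose that each bispectrum phase is correct with probability $\alpha$ and uniform otherwise, independently up to symmetry. Dividing the data by $\alpha$ gives $w=\one\one^\top$ and centered noise bounded by $2/\alpha$. The relaxation is therefore tight with high probability as soon as $\alpha\geq CN^{-1/4}$.

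\section{Application to Multireference Alignment}\label{sec:mra}

We return to~\eqref{eq:MRA}, with arbitrary fixed shifts. The noise is real in the real model and circular complex in the complex model, and $\sigma$ is known. Let $\zeta_j$ be the DFT of $\xi_j$. Following~\cite[Sec.~II]{BBMZS}, we use the unbiased estimators
\[
\hat P[k]=\frac1M\sum_{j=1}^M|\zeta_j[k]|^2-\sigma^2,\qquad
\hat B=\frac1M\sum_{j=1}^M\big(\Phi(\zeta_j)-\sigma^2\zeta_j[0]\,J\big).
\]
Here $J[k,\ell]=1_{k=0}+1_{\ell=0}$, plus $1_{k+\ell=0}$ in the real model. We run Algorithm~\ref{alg} with $H=\hat B$, and let $\hat x$ be the signal with DFT $\max(\hat P[k],0)^{1/2}\,\hat z[k]$. The entries of $\hat B$ are dependent, and Appendix~\ref{app:mra} verifies~\eqref{eq:cond} for them.

\begin{thm}\label{thm:mra}
Suppose that $1\leq|y[k]|\leq K$ for all $k$. There is a constant $C_K$, depending only on $K$, such that if
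\begin{equation}\label{eq:M}
M\geq C_K\Big(\sigma^2+\sigma^4+\frac{\sigma^6}{\sqrt N}\Big)\log^4N,
\end{equation}
then~\eqref{eq:sdp} is tight on an event $\mathcal A$ of probability at least $1-N^{-2}$, and
\[
\Ex\Big[1_{\mathcal A}\min_r\|R_r\hat x-x\|_2^2\Big]\leq C_K\,\frac{N\sigma^2+N\sigma^4+\sigma^6}{M}.
\]
\end{thm}

The error bound has the same form as that of~\cite[Thm.~4.1]{DFZ} for continuous shifts, where it is minimax optimal for $\sigma^2\gtrsim N$. In that regime, \eqref{eq:M} asks for fewer observations by a factor of order $\sqrt N/\log^3N$, and the estimator comes from a convex program.

\section{Conclusions and Perspective}\label{sec:concl}

A relaxation written in shift-invariant variables removes the need for exact data, known phases and real signals in semidefinite bispectrum inversion. It solves the non-convex least-squares problem exactly up to independent noise of order $N^{1/4}$, and no further. The price is a program with $O(N^3)$ variables instead of $O(N^2)$. We have not optimized the constants or tested the method numerically.

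Several questions are left open. The converse in Theorem~\ref{thm:indep}(b) concerns this relaxation and does not exclude other algorithms. The noise tolerance degrades with the spread $\Lambda$ of the weights, so rapidly decaying spectra call for a finer analysis. Finally, we have not proved the conjecture of~\cite{BBMZS} that the noiseless problem has no spurious second-order critical points.

\appendix
\numberwithin{equation}{subsection}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(i) Each row and each column of $A_h$ is the entry-wise product of a line of $E$ and a line of $\ov E$. Its $\ell_1$ norm is thus at most $Nq^2$, and the Schur test gives $\|A_h\|\leq Nq^2$. Also $\|E\|_\infty^2\leq Nq^2$. Hence $\eta\leq(1+\sqrt2+3^{1/4})q\leq4q$.

(ii) For a vector $u$, put $u^{(h)}[\ell]=u[\ell]\,\ov{u[\ell+h]}$. If $u\in\calM$, then
\[
A_h(E\circ\Phi(u))=\diag(u^{(h)})\,A_h(E)\,\diag(u^{(h)})^*,
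\]
and the diagonal factors are unitary.

(iii) Expanding the square gives
\[
\sum_k\Big|\sum_\ell E[k,\ell]\,u[\ell]\,v[k+\ell]\Big|^2=\sum_h(u^{(h)})^\top A_h\,v^{(h)}.
\]
The term $h=0$ is at most $\|E\|_\infty^2\|u\|_2^2\|v\|_2^2$. Since $\sum_h\|u^{(h)}\|_2^2=\|u\|_2^4$, the other terms sum to at most $\max_{h\neq0}\|A_h\|\,\|u\|_2^2\|v\|_2^2$. The left side is therefore at most $N\kappa^2\|u\|_2^2\|v\|_2^2$. Cauchy--Schwarz in $k$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Define $G_k=(X_k-b_kb_k^*)+\beta_k\beta_k^*\succeq0$ and $t[k]=\Tr G_k$. The entries of $G_k$ are
\[
G_k[\ell,n]=X_k[\ell,n]-1-\beta[k,\ell]-\ov{\beta[k,n]}.
\]
In particular $G_k[\ell,\ell]=-2\Re\,\beta[k,\ell]$. Thus $\sum_kt[k]=D$, and $G_k\succeq\beta_k\beta_k^*$ gives $\|\beta\|_{\rm F}^2\leq D$. The last constraint of~\eqref{eq:sdp} becomes
\begin{equation}\label{eq:swap}
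G_k[\ell,\ell+h]=G_h[\ell,\ell+k]+\beta[h,\ell]+\ov{\beta[h,\ell+k]}-\beta[k,\ell]-\ov{\beta[k,\ell+h]}.
\end{equation}
The expression $\partial\theta[h,\ell]-\partial\theta[h,\ell+k]$ is symmetric in $h$ and $k$. Therefore~\eqref{eq:swap} also holds with $\rho$ in place of $\beta$.

\emph{Step 1: averaging.} Since $\beta$ is symmetric, its $j$th row and $j$th column both have mean $-t[j]/(2N)+i\theta[j]$. Put $\Gamma=\frac1N\sum_hG_h$. Averaging~\eqref{eq:swap} over $h$ yields
\begin{equation}\label{eq:rho}
\rho[k,\ell]=\frac{t[k]-t[\ell]-t[k+\ell]}{2N}+\Gamma[\ell,k+\ell]-\frac1N(G_k\one)[\ell].
\end{equation}
For a matrix $U$ with rows $U_k$, define
\[
U^\flat[\ell,k+\ell]=U[k,\ell],\qquad Q(U)=\sum_kU_k^\top G_k\ov{U_k}\geq0 .
\]
We pair the three terms of~\eqref{eq:rho} with $U$. The first involves only line sums of $U$. For the second, we use $\Gamma\succeq0$ and $\Tr\Gamma=D/N$. For the third, we use Cauchy--Schwarz for the forms $G_k$, with $\sum_k\one^\top G_k\one\leq ND$. This gives
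\begin{equation}\label{eq:first}
|U\cdot\rho|\leq\frac32s(U)D+\frac{\|U^\flat\|}{N}D+\sqrt{\frac{Q(U)D}{N}} .
\end{equation}
If every row of $U$ has $\ell_2$ norm at most $a\sqrt N$, then $\|U^\flat\|\leq\|U\|_{\rm F}\leq aN$ and $Q(U)\leq a^2ND$. In that case
\begin{equation}\label{eq:crude}
|U\cdot\rho|\leq\left(\tfrac32s(U)+2a\right)D .
\end{equation}
Taking $U=\Delta$ and $a=q(\Delta)$ proves the bound $\frac72q(\Delta)D$.

\emph{Step 2: regrouping.} From now on, $s,m,q,\kappa,\eta,A_h$ and $Q$ without an argument refer to $\Delta$. The vector of row sums $\gamma=\Delta\one$ satisfies $\|\gamma\|_\infty\leq Ns$ and $\|\gamma\|_2\leq N^{3/2}m$. We have
\[
Q=\sum_{k,\ell,h}\Delta[k,\ell]\,\ov{\Delta[k,\ell+h]}\,G_k[\ell,\ell+h].
\]
For $h\neq0$, substitute~\eqref{eq:swap} written with $\rho$. For $h=0$, substitute $G_k[\ell,\ell]=-\rho[k,\ell]-\ov{\rho[k,\ell]}$. The two terms with a minus sign are then summed over all $h$, and we obtain
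\begin{equation}\label{eq:Q}
Q=\sum_{h\neq0}A_h\cdot G_h+P\cdot\rho+P'\cdot\ov\rho-2\Re(S\cdot\rho).
\end{equation}
Here $S[k,\ell]=\ov{\gamma[k]}\,\Delta[k,\ell]$. Row $0$ of $P$ and of $P'$ is zero, and for $h\neq0$ their rows are $A_h\one$ and $A_h^\top\one$:
\[
P[h,\ell]=\sum_k\Delta[k,\ell]\,\ov{\Delta[k,\ell+h]},\qquad
P'[h,n]=\sum_k\Delta[k,n-k]\,\ov{\Delta[k,n+h-k]}.
\]

\emph{Step 3: the terms of~\eqref{eq:Q}.} Since $G_h\succeq0$, the first sum has modulus at most $N\kappa^2D\leq N\eta^2D$.

The rows of $P$ have norm at most $N\kappa^2\sqrt N$, so its row means are at most $N\kappa^2$ in modulus. Its sums over column $j$ and over antidiagonal $j$ are, respectively,
\[
\sum_k\Delta[k,j]\,\ov{(\gamma[k]-\Delta[k,j])}
\]
and the conjugate of this number. Their modulus is at most $N^2qm+Nq^2$. Because $q^2\leq\|\Delta\|_\infty^2\leq N\kappa^2$, we get $s(P)\leq N(qm+\kappa^2)\leq N\eta^2$. The same bounds hold for $P'$, with $\Delta[k,j-k]$ in place of $\Delta[k,j]$. Applying~\eqref{eq:crude} to $P$ and $\ov{P'}$ gives
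\[
|P\cdot\rho|+|P'\cdot\ov\rho|\leq7N\eta^2D .
\]

The row means of $S$ are $|\gamma[k]|^2/N\leq Ns^2$. Every other line meets each row once, so by Cauchy--Schwarz the mean of $S$ on it has modulus at most $Nqm$. Moreover, $\|S^\flat\|\leq\|S\|_{\rm F}\leq N^2qm$ and $Q(S)\leq N^2s^2Q$. By~\eqref{eq:first},
\[
|S\cdot\rho|\leq\tfrac52N\eta^2D+\eta\sqrt{NQD}.
\]

\emph{Step 4: conclusion.} Inserting these bounds in~\eqref{eq:Q} gives
\[
Q\leq13N\eta^2D+2\eta\sqrt{NQD}.
\]
Hence $\sqrt Q\leq(1+\sqrt{14})\,\eta\sqrt{ND}\leq5\eta\sqrt{ND}$. Lemma~\ref{lem:basic}(iii) with $a=\one$ gives $\|\Delta^\flat\|\leq N\kappa$. Now~\eqref{eq:first} yields $|\Delta\cdot\rho|\leq(\frac32s+\kappa+5\eta)D\leq7\eta D$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By recentering, we may assume $\tilde y=\one$. The quantities $s,m,q,\kappa,\eta$, which now refer to $E$, are unchanged by conjugation. Renaming $\ov E$ as $E$, we may write the objective as $\Re\big((w+E)\cdot b\big)$. Every feasible point has $|b[k,\ell]|\leq1$. Since $w\geq1$ entry-wise, in the notation of Lemma~\ref{lem:key} we have
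\begin{equation}\label{eq:signal}
\Re(w\cdot\beta)\leq-D/2 .
\end{equation}
Let $u$ be a global maximizer of $f$ on the compact set $\calM$.

\emph{Step 1: the $\ell_2$ bound.} Apply Lemma~\ref{lem:key} to the lift of $u$. We have $\|\theta\|_2^2\leq\|\beta\|_{\rm F}^2/N\leq D/N$. The vector of all $3N$ line sums of $E$ has norm $N^{3/2}m$. Hence $|E\cdot\partial\theta|\leq\sqrt3\,Nm\sqrt D$, and
\[
0\leq f(u)-f(\one)\leq-\tfrac12D+7\eta D+\sqrt3\,Nm\sqrt D .
\]
As $7\eta\leq1/4$, this gives $\sqrt D\leq7Nm$.

We pass from $D$ to $u$ by the Fourier argument used in linearity testing~\cite{BCHKS}. Write $u[k]=\sum_nv[n]e^{2\pi ikn/N}$, so that $\|v\|_2=1$. After replacing $u$ by a shift, we may assume that $\Re\,v[n]$ is largest at $n=0$. Then
\[
D=2N^2\Big(1-\sum_n|v[n]|^2\,\Re\,v[n]\Big)\geq2N^2(1-\Re\,v[0])=N\|u-\one\|_2^2 .
\]
Therefore
\begin{equation}\label{eq:l2}
\|u-\one\|_2\leq7\sqrt N\,m .
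\end{equation}

\emph{Step 2: the $\ell_\infty$ bound.} Fix $j$, and put $\omega=u[j]$ and $d=|\omega-1|$. Let $u'$ be $u$ with its $j$th entry replaced by $1$. Define
\[
\nu[k,\ell]=1_{k=j}+1_{\ell=j}-1_{k+\ell=j},\qquad\Omega[k,\ell]=\omega^{\nu[k,\ell]}-1 .
\]
Then $\Phi(u)-\Phi(u')=\Omega\circ\Phi(u')$, and so
\begin{equation}\label{eq:three}
0\leq f(u)-f(u')=\Re(w\cdot\Omega)+\Re(E\cdot\Omega)+\Re\Big((w+E)\cdot\big(\Omega\circ(\Phi(u')-\one\one^\top)\big)\Big).
\end{equation}
The matrix $\Omega$ is supported on the three lines of frequency $j$. These meet only at $(j,j)$, $(j,0)$ and $(0,j)$.

All entries of $\Omega$ have nonpositive real part. At least $3(N-2)\geq N$ of them lie on exactly one of the three lines and have real part $-d^2/2$. The first term in~\eqref{eq:three} is thus at most $-Nd^2/2$.

Away from the meeting points, $\Omega[k,\ell]$ equals $(\omega-1)(1_{k=j}+1_{\ell=j})+(\ov\omega-1)1_{k+\ell=j}$. At each meeting point the two expressions differ by $d^2$ in modulus, also when $j=0$. The second term is thus at most $3Nsd+3\|E\|_\infty d^2\leq6N\eta d$.

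On each of the three lines, one factor of $\Phi(u')$ equals $1$, and the indices of the other two each run through $\mathbb Z_N$. By~\eqref{eq:l2}, the matrix $\Phi(u')-\one\one^\top$ has $\ell_2$ norm at most $14\sqrt N\,m$ on that line. Also $|\Omega[k,\ell]|\leq d\,(1_{k=j}+1_{\ell=j}+1_{k+\ell=j})$. By Cauchy--Schwarz, the third term is at most $42Nd(\Lambda+q)m$.

Using $m\leq\sqrt3\,\eta$ and $qm\leq\eta^2$, we conclude that
\begin{equation}\label{eq:linf}
d\leq12\eta+84\sqrt3\,\Lambda\eta+84\eta^2\leq160\,\Lambda\eta .
\end{equation}

\emph{Step 3: the noise seen from $u$.} Write $(w+E)\circ\Phi(u)=w+\Delta_1+\Delta_2$, where
\[
\Delta_1=w\circ(\Phi(u)-\one\one^\top),\qquad\Delta_2=E\circ\Phi(u).
\]
By~\eqref{eq:linf}, $q(\Delta_1)\leq480\Lambda^2\eta$. Clearly $q(\Delta_2)=q$, and Lemma~\ref{lem:basic}(ii) gives $\kappa(\Delta_2)=\kappa$.

Let $T$ be the trilinear form of $E$. Up to factors of modulus one, the row sums of $\Delta_2$ are the entries of $T(\cdot,u,\ov u)$, while those of $E$ are the entries of $T(\cdot,\one,\one)$. The difference of these vectors is
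\[
T(\cdot,u-\one,\ov u)+T(\cdot,\one,\ov u-\one).
\]
By Cauchy--Schwarz and~\eqref{eq:l2}, each of its entries has modulus at most $14Nqm$. By Lemma~\ref{lem:basic}(iii), its $\ell_2$ norm is at most $14N^{3/2}\kappa m$. Leaving the second or third argument of $T$ free gives the same bounds for columns and antidiagonals. Hence
\[
s(\Delta_2)\leq s+14qm,\qquad m(\Delta_2)\leq(1+14\sqrt3\,\kappa)\,m\leq2m .
\]
It follows that $\eta(\Delta_2)\leq\sqrt2\,\eta+14\eta^2\leq2\eta$.

\emph{Step 4: tightness.} Take any feasible $(b,X)$ and recenter it, so that $b=\Phi(u)\circ b'$ with $(b',X')$ feasible. Let $\beta,D,\theta,\rho$ now refer to $b'$. Since $u$ maximizes $f$, the derivative of $t\mapsto f(u\circ e^{it\theta})$ vanishes at $t=0$. As $w$ is real, this says that
\[
\Re\big((\Delta_1+\Delta_2)\cdot i\,\partial\theta\big)=0 .
\]
By~\eqref{eq:signal}, Lemma~\ref{lem:key} and~\eqref{eq:cond},
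\begin{align*}
\inner Hb-f(u)&=\Re(w\cdot\beta)+\Re\big((\Delta_1+\Delta_2)\cdot\rho\big)\\
&\leq\left(-\tfrac12+1680\Lambda^2\eta+14\eta\right)D\leq-\tfrac14D\leq-\tfrac14\|b-\Phi(u)\|_{\rm F}^2 .
\end{align*}
This is~\eqref{eq:growth} with $\hat z=u$, and Steps 1 and 2 give~\eqref{eq:err}.

Every optimal point therefore has $b=\Phi(u)$. Then $X_k-b_kb_k^*$ is positive semidefinite with zero diagonal, so it vanishes. Thus the lift of $u$ is the only solution. Any maximizer $z$ of $f$ has $\Phi(z)=\Phi(u)$ and is a shift of $u$.

\emph{Step 5: real signals.} Return to the original coordinates, and let $z'[k]=\ov{\hat z[-k]}$. The symmetry of $H$ gives $f(z')=f(\hat z)$, so $z'$ is a shift of $\hat z$. Since $\tilde y[-k]=\ov{\tilde y[k]}$, the bound~\eqref{eq:err} gives $\|z'-\hat z\|_2\leq14\sqrt N\,m<\sqrt{2N}$. Distinct shifts are orthogonal, and so lie at distance $\sqrt{2N}$. Hence $z'=\hat z$.

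\subsection{Probabilistic tools}\label{app:tools}

For a random scalar or matrix $Z$, write $\|Z\|_{(r)}=(\Ex\|Z\|^r)^{1/r}$. Fix $p=2\lceil\log N\rceil\geq4$. Taking a maximum over at most $3N^2$ variables increases a bound on $\|\cdot\|_{(p)}$ by at most a constant factor. By Markov's inequality, $\|Z\|\leq C\|Z\|_{(p)}$ with probability at least $1-N^{-4}$. We use these two facts without further mention, along with the following standard inequalities.

\begin{enumerate}
\item[(T1)] (Marcinkiewicz--Zygmund.) For independent centered scalars $Z_i$ and $r\geq2$,
\[
\Big\|\sum_iZ_i\Big\|_{(r)}\leq C\sqrt r\,\Big(\sum_i\|Z_i\|_{(r)}^2\Big)^{1/2}.
\]
\item[(T2)] If $Z_1,\dots,Z_N$ are independent scalars with $\|Z_i\|_{(r)}\leq ar$ for all $r\geq2$, then $\|\sum_i|Z_i|^2\|_{(p)}\leq Ca^2N$. Indeed, the mean is at most $4a^2N$, and (T1) bounds the fluctuation by $Ca^2p^{5/2}\sqrt N$.
\item[(T3)] Let $\varrho(Z)$ be the largest $\ell_2$ norm of a row or column of $Z$. If $Z\in\CNN$ has independent centered entries, then
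\[
\|Z\|_{(p)}\leq C\,\big\|\varrho(Z)+\sqrt p\,\|Z\|_\infty\big\|_{(p)} .
\]
To see this, treat real and imaginary parts separately. Symmetrization replaces $Z$ by $Z\circ G$, where $G$ is an independent standard Gaussian matrix. Conditionally on $Z$, \cite[Thm.~3.1]{BvH} gives $\Ex\|Z\circ G\|\leq C(\varrho(Z)+\|Z\|_\infty\sqrt{\log N})$. Gaussian concentration adds $C\sqrt p\,\|Z\|_\infty$ for the $p$th moment.
\item[(T4)] (Hypercontractivity~\cite[Ch.~5]{Janson}.) A polynomial $Z$ of degree $d$ in Gaussian variables satisfies $\|Z\|_{(p)}\leq Cp^{d/2}\|Z\|_{(2)}$.
\item[(T5)] (Matrix Rosenthal inequality~\cite[Thm.~A.1]{CGT}, after symmetrization and Hermitian dilation.) For independent centered $Z_i\in\CNN$,
\[
\Big\|\sum_iZ_i\Big\|_{(p)}\leq C\sqrt p\,\Big(\Big\|\sum_i\Ex Z_iZ_i^*\Big\|+\Big\|\sum_i\Ex Z_i^*Z_i\Big\|\Big)^{1/2}+Cp\,\Big(\sum_i\|Z_i\|_{(p)}^p\Big)^{1/p}.
\]
\end{enumerate}

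\subsection{Proof of Theorem~\ref{thm:indep}}\label{app:indep}

\emph{Part (a).} The functions $s,m,q$ are seminorms. To bound them, we split $E$ into two triangular parts, each with independent entries. For either part, (T1) gives $\|\mu_L\|_{(r)}\leq C\tau r/\sqrt N$, and parallel lines have independent means. Apply (T2) to the entries of each line, and to each of the three families of line means. This gives
\[
\|s(E)\|_{(p)}\leq C\tau p/\sqrt N,\qquad\|q(E)\|_{(p)}\leq C\tau,\qquad\|m(E)\|_{(p)}\leq C\tau/\sqrt N .
\]
Also $\big\|\|E\|_\infty\big\|_{(p)}\leq C\tau\sqrt p$.

Let $h\neq0$. Each entry of $A_h(E)$ is a product of two independent centered variables, so its $r$th moment norm is at most $\tau^2r$. Each variable occurs in at most four entries, so each entry shares a variable with at most six others. Greedy coloring therefore writes $A_h(E)$ as a sum of seven matrices, each with independent centered entries. By (T2) and (T3),
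\[
\|A_h(E)\|_{(p)}\leq C\tau^2(\sqrt N+p^{3/2})\leq C\tau^2\sqrt N .
\]
Consequently, there is a universal $C_1$ such that, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:etaind}
\eta(E)\leq C_1\tau N^{-1/4},\qquad m(E)\leq C_1\tau N^{-1/2}.
\end{equation}
These bounds hold for every $\tau$. Part (a) now follows from Theorem~\ref{thm:main}.

\emph{Part (b).} Recenter so that $\tilde y=\one$. We build a feasible point from the noise, in the spirit of the lower bounds in~\cite{HSS}.

We claim that any symmetric $b$ with $b_0=0$ and $2N\kappa(b)^2\leq1$ extends to a feasible point. Put $a_k[\ell]=\ov{b[-k,\ell+k]}$ and $U_k=b_kb_k^*+a_ka_k^*$. Set $X_0=\one\one^\top$ and, for $k\neq0$,
\[
X_k=U_k+A_k(b)+A_k(b)^*+\diag\big(\one-|b_k|^2-|a_k|^2\big).
\]
The diagonal of $A_k(b)$ vanishes because $b_0=0$, so $\diag X_k=\one$. This also gives the last constraint of~\eqref{eq:sdp} when $k=0$ or $h=0$. For $k,h\neq0$, the definitions give
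\[
A_k(b)[\ell,\ell+h]=b_h[\ell]\,\ov{b_h[\ell+k]},\qquad A_k(b)^*[\ell,\ell+h]=a_h[\ell]\,\ov{a_h[\ell+k]}.
\]
Hence $X_k[\ell,\ell+h]=U_k[\ell,\ell+h]+U_h[\ell,\ell+k]$, which is symmetric in $k$ and $h$. Finally, $X_0\succeq0=b_0b_0^*$, and for $k\neq0$,
\[
X_k-b_kb_k^*\succeq\big(1-2\|b\|_\infty^2-2\|A_k(b)\|\big)I\succeq0 .
\]
This proves the claim.

All remaining statements hold with probability tending to one. Let $E^\circ$ be $E$ with row and column $0$ set to zero. The bound~\eqref{eq:etaind} applies to $E^\circ$, so the claim applies to $b=E^\circ/(\sqrt2\,C_1\tau N^{1/4})$. For $\tau\geq1$, Chebyshev's inequality gives $\inner{\one\one^\top+E}{E^\circ}\geq\tau^2N^2/2$. The value of~\eqref{eq:sdp} is thus at least $c\tau N^{7/4}$.

On the other hand, round the entries of $z\in\calM$ to $N$th roots of unity. This changes $\inner E{\Phi(z)}$ by at most $3\pi\|E\|_{\rm F}\leq C\tau N$. At each of the $N^N$ rounded points, $\inner E{\Phi(z)}$ is a centered Gaussian with variance at most $\tau^2N^2$. A union bound gives
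\[
\max_{\calM}f\leq N^2+C\tau N^{3/2}\sqrt{\log N}.
\]
This is smaller than $c\tau N^{7/4}$ when $\tau\geq(2/c)N^{1/4}$ and $N$ is large.

\subsection{Proof of Theorem~\ref{thm:mra}}\label{app:mra}

In this proof, constants may depend on $K$. The summands of $\hat B$ and $\hat P$ are invariant under shifts, and so is the law of the noise. We may therefore take $\zeta_j=y+\sigma g_j$, where the $g_j$ are DFTs of independent standard Gaussian vectors. Model~\eqref{eq:model} holds with $w=|B|$, $\Lambda=K^3$ and
\[
E=\frac1M\sum_{j=1}^MY_j,\qquad Y_j=\ov{\Phi(\tilde y)}\circ\big(\Phi(\zeta_j)-\sigma^2\zeta_j[0]\,J-B\big).
\]
Put $V=\sigma+\sigma^3$ and $v=\sqrt N\sigma+\sigma^3$, so that $V\leq v\leq\sqrt N\,V$.

\emph{Step 1: covariances.} Drop the index $j$. The correction $J$ subtracts exactly the pairwise contractions of the three variables
\begin{equation}\label{eq:list}
g[k],\qquad g[\ell],\qquad\ov{g[k+\ell]}.
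\end{equation}
Thus $Y[k,\ell]$ is a sum of Wick products~\cite[Ch.~3]{Janson} over the nonempty sublists of~\eqref{eq:list}. A product of degree $d$ has a coefficient of modulus at most $K^2\sigma^d$. In particular $\Ex Y=0$ and $\Ex|Y[k,\ell]|^2\leq CV^2$.

Any two of the variables $g[n],\ov{g[n]}$, $n\in\mathbb Z_N$, are either identical or orthogonal in $L^2$. By Wick's formula, two Wick products are orthogonal unless their lists agree as multisets. So two entries of $Y$ have covariance at most $C\sigma^2$ in modulus, unless their lists share at least two elements, counted with multiplicity.

Along a line, one position in~\eqref{eq:list} is constant, and each of the other two determines the entry. An entry therefore shares two elements with at most two other entries of the line. The covariance matrix of any line of $Y$ thus has norm at most
\begin{equation}\label{eq:cov}
C(N\sigma^2+V^2)\leq Cv^2 .
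\end{equation}
For $h\neq0$, the lists of $(k,\ell)$ and $(k,\ell+h)$ can share two elements only if $k+2\ell+h=0$. This happens for $N$ pairs $(k,\ell)$. Hence
\begin{equation}\label{eq:meanA}
\|\Ex A_h(Y)\|_{\rm F}\leq C(N\sigma^2+\sqrt N\,V^2)\leq C\sqrt N\,Vv .
\end{equation}

By~\eqref{eq:cov}, $\Ex|\mu_L(E)|^2\leq Cv^2/(NM)$ for every line $L$. Together with (T4), this gives
\begin{equation}\label{eq:easy}
\Ex\,m(E)^2\leq\frac{Cv^2}{NM},\qquad\|s(E)\|_{(p)}\leq\frac{Cp^{3/2}v}{\sqrt{NM}},\qquad\big\|\|E\|_\infty\big\|_{(p)}\leq\frac{Cp^{3/2}V}{\sqrt M}.
\end{equation}

\emph{Step 2: the matrices $A_h$.} Fix $h\neq0$, and define $A_h(U,U')[\ell,k+\ell]=U[k,\ell]\,\ov{U'[k,\ell+h]}$. Then
\[
M^2A_h(E)=\sum_jA_h(Y_j)+\sum_{i\neq j}A_h(Y_i,Y_j).
\]
The entries of the first sum are polynomials of degree six with variance at most $CMV^4$. Bounding the operator norm by the Frobenius norm, and using (T4) and~\eqref{eq:meanA}, we get
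\[
\Big\|\sum_jA_h(Y_j)\Big\|_{(p)}\leq CM\sqrt N\,Vv+Cp^3N\sqrt M\,V^2 .
\]

The second sum is four times the average, over all subsets $I\subseteq\{1,\dots,M\}$, of
\[
\sum_{i\in I}Z_i,\qquad\text{where }Z_i=A_h(Y_i,F)\text{ and }F=\sum_{j\notin I}Y_j .
\]
Fix $I$ and condition on $F$. The $Z_i$ are then independent and centered, and $\|Z_i\|\leq N\|F\|_\infty\|Y_i\|_\infty$. Each row and column of $Z_i$ is a line of $Y_i$, multiplied entry-wise by numbers of modulus at most $\|F\|_\infty$. By~\eqref{eq:cov}, both $\Ex Z_iZ_i^*$ and $\Ex Z_i^*Z_i$ have norm at most $CNv^2\|F\|_\infty^2$. So (T4) and (T5) bound the conditional $p$th moment norm of $\sum_{i\in I}Z_i$ by
\[
C\|F\|_\infty\big(\sqrt{pMN}\,v+p^{5/2}NM^{1/p}V\big).
\]
By (T4), $\big\|\|F\|_\infty\big\|_{(p)}\leq Cp^{3/2}\sqrt M\,V$. Also $M^{1/p}\leq e+\sqrt{M/N}$, as one sees by treating $M\leq N^2$ and $M>N^2$ separately. Combining the two sums, we obtain
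\begin{equation}\label{eq:Ah}
\frac1N\|A_h(E)\|_{(p)}\leq Cp^4\Big(\frac{Vv}{M\sqrt N}+\frac{V^2}{M^{3/2}}\Big).
\end{equation}

\emph{Step 3: conclusion.} Recall that $q(E)\leq\|E\|_\infty$ and $m(E)\leq\sqrt3\,s(E)$. By~\eqref{eq:easy} and~\eqref{eq:Ah}, with probability at least $1-N^{-2}$,
\[
\eta(E)^2\leq Cp^4\Big(\frac{Vv}{M\sqrt N}+\frac{V^2}{M^{3/2}}\Big)\leq\frac{Cp^4}{M}\Big(\sigma^2+\sigma^4+\frac{\sigma^6}{\sqrt N}\Big).
\]
The last step uses $M\geq\sigma^4$. Call this event $\mathcal A$. If $C_K$ in~\eqref{eq:M} is large enough, then~\eqref{eq:cond} holds on $\mathcal A$, and Theorem~\ref{thm:main} gives tightness.

Since $|y[k]|\geq1$, the error in the $k$th estimated magnitude is at most $\big|\hat P[k]-|y[k]|^2\big|$. This has mean square at most $C(\sigma^2+\sigma^4)/M$. On $\mathcal A$, the bound~\eqref{eq:err} gives
\[
\min_r\|R_r\hat x-x\|_2^2\leq2\sum_k\big|\hat P[k]-|y[k]|^2\big|^2+98K^2N\,m(E)^2 .
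\]
Taking expectations and using~\eqref{eq:easy} completes the proof.

\end{document}
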